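\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title[Starting points for multivariate Jacobi processes]{Finite sets of starting points for multivariate Jacobi processes and the limits of Aomoto's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $\beta$-Jacobi ensembles and diffusions with $N$ particles, where $\beta>0$ varies and the two rescaled boundary parameters are fixed. By results of Aomoto and Voit, one configuration, independent of $\beta$, reproduces the expected characteristic polynomial. We ask how many $\beta$-independent configurations, with nonnegative $\beta$-dependent weights, are needed for products of $d$ characteristic polynomials. For $d=2$ we give an explicit formula with $(N+1)(N+2)/2$ configurations and prove that no smaller set works for all $\beta$. For $d=3$ finite sets exist, but their size cannot be bounded in terms of $N$ alone. For $d\ge4$ no finite set works. If $\beta$ is fixed, the minimum for $d=2$ drops to $N+1$, and for $N\ge2$ Gaussian cubature formulas of odd degree $d\ge3$ exist only when $\beta=2$.
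\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $N\ge1$ and constants $a,b>0$. For $\kappa=\beta/2\in\,]0,\infty[$, the $\beta$-Jacobi ensemble is the probability measure $\mu_\kappa$ on the closed alcove $A_N:=\{x\in\mathbb R^N: 0\le x_1\le\ldots\le x_N\le1\}$ with density proportional to
\begin{equation}\label{density}
\rho(x):=\prod_{i=1}^N x_i^{\kappa a-1}(1-x_i)^{\kappa b-1}\prod_{i<j}|x_i-x_j|^{2\kappa}.
\end{equation}
It is the stationary distribution of a Jacobi diffusion $(X_t)_{t\ge0}$; see \cite{Dem, RR}. Write $\chi_x(y):=\prod_{i=1}^N(y-x_i)$, and let $P_n^{a,b}$ be the monic Jacobi polynomials for the weight $y^{a-1}(1-y)^{b-1}$ on $[0,1]$. Aomoto's integral \cite{A} says that
\begin{equation}\label{aomoto}
\int\chi_x(y)\,d\mu_\kappa(x)=P_N^{a,b}(y)\qquad\text{for all }\kappa>0.
\end{equation}
Voit \cite{V} explained this by means of martingales which do not involve $\kappa$. He showed that $\mathbb E(\chi_{X_t}(y))$ is constant in $t$ when the process starts in the vector of zeros of $P_N^{a,b}$. So a single starting point imitates equilibrium at all times and all temperatures, as long as only one characteristic polynomial is observed.

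In this paper we determine how far this extends to products $\chi_x(y_1)\cdots\chi_x(y_d)$. Call a probability measure $\nu$ on $A_N$ \emph{$d$-exact at $\kappa$} if all these products have the same integrals under $\nu$ and $\mu_\kappa$. Equivalently, their expectations are constant in time when $X_0$ has the law $\nu$. Let $M_d=M_d(N,a,b)$ be the least size of a set $S\subset A_N$ which carries, for every $\kappa>0$, a probability measure that is $d$-exact at $\kappa$. The results of Aomoto and Voit give $M_1=1$. We prove for all $N,a,b$ that
\begin{equation}\label{main}
M_2=\binom{N+2}{2},\qquad \frac{1}{N+2}\log_2\frac{(s)_N}{(a)_N}\le M_3<\infty,\qquad M_d=\infty\quad(d\ge4),
\end{equation}
where $s:=N+a+b-1$ and $(\,\cdot\,)_N$ is the rising factorial; see Theorems \ref{formula}, \ref{lower}, \ref{three} and \ref{four}. The upper bound for $M_2$ comes from the following extension of (\ref{aomoto}) to two factors:
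\begin{equation}\label{two-factor}
\int\chi_x(y_1)\chi_x(y_2)\,d\mu_\kappa(x)=\sum_{i+j+k=N}\omega_{ijk}(\kappa)\,Q_{ijk}(y_1)Q_{ijk}(y_2).
\end{equation}
Here the $\omega_{ijk}(\kappa)$ are explicit positive products, and the polynomials
\[
Q_{ijk}(y):=y^i(y-1)^kP_j^{a+i,b+k}(y)
\]
do not depend on $\kappa$. The term $j=N$ is Voit's starting point. The matching lower bound shows that every admissible finite set has to contain, for all $i+k\le N$, a point with exactly $i$ particles in $0$ and exactly $k$ particles in $1$.

We also study the least number $n_d(\kappa)$ of atoms of a $d$-exact measure for one fixed $\kappa$. We show that $n_2(\kappa)=N+1$, with zeros of Heun polynomials as nodes. For $N\ge2$, $m\ge1$ and $\kappa\ne1$ we show that $n_{2m+1}(\kappa)$ exceeds the Gaussian bound $\binom{N+m}{m}$ by an explicit amount; see Theorems \ref{heun} and \ref{gauss}. We do not determine the exact value of $M_3$, nor that of $n_d(\kappa)$ for $d\ge3$ and $\kappa\neq1$.

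Averages of products of characteristic polynomials under $\mu_\kappa$ are known to be multivariate Jacobi polynomials; see Kaneko \cite{Kan} and Mimachi \cite{Mi}, and \cite{KS} for expansions of these polynomials in two variables. In particular we claim no novelty for Proposition \ref{diagonal} below. For $\beta=2$, exact formulas with the minimal number of nodes are due to Berens, Schmid and Xu \cite{BSX}. They were developed further by van Diejen and Emsiz \cite{DE2, DE3}, and the case $N=2$ is surveyed in \cite{X}. These formulas rest on the determinantal structure at $\beta=2$. As far as we know, (\ref{main}), (\ref{two-factor}) and the results on $n_d(\kappa)$ for general $N$ and $\kappa$ are new.

The paper has the following structure. Section 2 collects the required facts on Jacobi processes and polynomials. In Section 3 we derive a differential equation for the left side of (\ref{two-factor}). Section 4 treats $M_2$, Section 5 the cases $d\ge3$, and Section 6 a fixed temperature.

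A word on parameters: we work on $[0,1]$, whereas \cite{V} uses $[-1,1]$. The parameters $p,q$ there are $p=a+N-1$ and $q=b+N-1$, and our process is the one with normalized time. Throughout we put
\[
\eps:=1/\kappa,\qquad \gamma:=a+b-1,\qquad s=N+\gamma,
\]
as well as $\sigma(y):=y(1-y)$ and $\tau(y):=a-(a+b)y$.

\section{Jacobi processes and Jacobi polynomials}

\subsection{Several variables}
Let $e_0,\ldots,e_N$ be the elementary symmetric polynomials, and let $\Pi_d$ be the space of polynomials of total degree at most $d$ in $e_1,\ldots,e_N$. It has dimension $\binom{N+d}{d}$, and consists of the symmetric polynomials of degree at most $d$ in each $x_i$. It is spanned by the functions $x\mapsto\chi_x(y_1)\cdots\chi_x(y_d)$. Hence $\nu$ is $d$-exact at $\kappa$ if and only if $\nu$ and $\mu_\kappa$ agree on $\Pi_d$.

The generator of the Jacobi process is
\[
L=\eps\sum_{i=1}^N\sigma(x_i)\partial_i^2+\sum_{i=1}^N\Bigl(\tau(x_i)+2\sum_{j\ne i}\frac{\sigma(x_i)}{x_i-x_j}\Bigr)\partial_i .
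\]
For partitions $\lambda=(\lambda_1,\ldots,\lambda_N)$, let $R_\lambda$ be the monic Heckman--Opdam Jacobi polynomials of type $BC_N$; see \cite{BO, vD}. They are orthogonal in $L^2(\mu_\kappa)$, those with $\lambda_1\le d$ form a basis of $\Pi_d$, and
\[
LR_\lambda=-r(\lambda)R_\lambda,\qquad r(\lambda)=\sum_{i=1}^N\lambda_i\bigl(\eps(\lambda_i-1)+a+b+2(N-i)\bigr).
\]
The coefficients of $R_\lambda$ are rational in $a,b,\kappa$, without poles for positive parameters. The top homogeneous part of $R_\lambda$ is the monic Jack polynomial with parameter $1/\kappa$.

The operator $L$ belongs to the Markovian form $\eps\int\sum_i\sigma(x_i)(\partial_if)^2d\mu_\kappa$. The associated semigroup is diagonal in the $R_\lambda$, and so it extends to a Feller semigroup on $C(A_N)$. By $(X_t)_{t\ge0}$ we mean the corresponding process. It enters this paper only through the next observation.

\begin{lemma}\label{dynamic}
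Let $X_0$ have the law $\nu$. Then $t\mapsto\mathbb E(f(X_t))$ is constant for all $f\in\Pi_d$ if and only if $\nu$ is $d$-exact at $\kappa$.
\end{lemma}

\begin{proof}
We have $\mathbb E(R_\lambda(X_t))=e^{-r(\lambda)t}\int R_\lambda\,d\nu$, and $r(\lambda)>0$ for $\lambda\ne0$. So both conditions say that $\int R_\lambda\,d\nu=0$ whenever $1\le\lambda_1\le d$.
\end{proof}

\subsection{One variable}
Put $w_{a,b}(y):=y^{a-1}(1-y)^{b-1}$ and $h_m^{a,b}:=\int_0^1(P_m^{a,b})^2w_{a,b}\,dy$. We omit the superscripts when they are $a,b$. The operator $J:=\sigma\partial^2+\tau\partial$ satisfies $JP_m=-m(m+\gamma)P_m$, and these eigenvalues are distinct. Rodrigues' formula reads
\begin{equation}\label{rodrigues}
(m+\gamma)_m\,w_{a,b}\,P_m=(-\partial)^m w_{a+m,b+m};
\end{equation}
see \cite[Ch.~4]{S}. Let $B_{ik}(y):=y^i(y-1)^k$ and $T_jf:=w_{a,b}^{-1}(-\partial)^j(w_{a+j,b+j}f)$. Formula (\ref{rodrigues}), with shifted parameters, gives
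\begin{equation}\label{raising}
T_jP_{m-j}^{a+j,b+j}=(m+\gamma)_jP_m,\qquad T_jB_{ik}=(s)_j\,Q_{ijk}
\end{equation}
for $m\ge j$ and $i+j+k=N$. If we integrate the first identity against $P_mw_{a,b}$ and integrate by parts $j$ times, we get
\begin{equation}\label{norms}
h_{m-j}^{a+j,b+j}=\frac{(m-j)!}{m!}\,(m+\gamma)_j\,h_m.
\end{equation}

\section{Products of two characteristic polynomials}

We write $(f\otimes g)(y_1,y_2):=f(y_1)g(y_2)$ and study the kernel
\[
K_\kappa:=\int\chi_x\otimes\chi_x\,d\mu_\kappa(x).
\]
Besides $J$ we use the operator
\[
H:=yJ+\eps\,\sigma\partial+N(s+\eps)\,y.
\]
The coefficient of $y^{N+1}$ in $Hy^N$ vanishes, so $J$ and $H$ both act on the polynomials of degree at most $N$.

\begin{lemma}\label{symmetry}
For $\mathcal D\in\{J,H\}$ we have $(\mathcal D\otimes1)K_\kappa=(1\otimes\mathcal D)K_\kappa$.
\end{lemma}

\begin{proof}
Put $\psi(y):=1$ if $\mathcal D=J$, and $\psi(y):=y$ if $\mathcal D=H$. Let $x\in\,]0,1[^N$ have distinct coordinates, and let $\chi_i(y):=\chi_x(y)/(y-x_i)$. By Lagrange interpolation, $\mathcal D\chi_x$ is a multiple of $\chi_x$ plus $\sum_iD_i\chi_i$, where
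\begin{align*}
D_i=\frac{(\mathcal D\chi_x)(x_i)}{\chi_x'(x_i)}
&=\psi(x_i)\Bigl(\tau(x_i)+2\sum_{j\ne i}\frac{\sigma(x_i)}{x_i-x_j}\Bigr)+\eps\,\psi'(x_i)\sigma(x_i)\\
&=\frac{\eps}{\rho(x)}\,\partial_i\bigl(\psi(x_i)\sigma(x_i)\rho(x)\bigr).
\end{align*}
Consequently
\[
\mathcal D\chi_x\otimes\chi_x-\chi_x\otimes\mathcal D\chi_x=(y_2-y_1)\sum_{i=1}^ND_i\,\chi_i\otimes\chi_i.
\]
We integrate this against the symmetric function $\rho$ over $[0,1]^N$. Each $D_i\rho$ is integrable, because
\[
\frac{\sigma(x_i)\rho(x)}{|x_i-x_j|}\le|x_i-x_j|^{2\kappa-1}\prod_{l\ne i}x_l^{\kappa a-1}(1-x_l)^{\kappa b-1}.
\]
As a function of $x_i$, the product $\psi(x_i)\sigma(x_i)\rho(x)$ is absolutely continuous and vanishes in $0$ and $1$, while $\chi_i$ is constant. So every summand has integral zero.
\end{proof}

We use this lemma through the following elementary fact. Suppose that $(\mathcal D\otimes1)K=(1\otimes\mathcal D)K$ and that $\mathcal D$ has a basis of eigenvectors $f_0,\ldots,f_N$ with distinct eigenvalues. Then $K$ is a linear combination of the $f_m\otimes f_m$.

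\begin{proposition}\label{diagonal}
We have $K_\kappa=\sum_{m=0}^N\varphi_m(\eps)\,G_m\,P_m\otimes P_m$ with
\[
\varphi_m(\eps):=\frac{(\eps)_{N-m}}{(s+m+\eps)_{N-m}},\qquad G_m:=\frac{h_N}{h_m}\cdot\frac{(s+m+1)_{N-m}}{(N-m)!}.
\]
\end{proposition}

\begin{proof}
Lemma \ref{symmetry} for $J$ shows that $K_\kappa=\sum_mg_mP_m\otimes P_m$, and $g_N=1$ since $\chi_x$ is monic. Both $yP_m$ and $\sigma P_m'$ are combinations of $P_{m+1},P_m,P_{m-1}$. The outer coefficients are $1$ and $h_m/h_{m-1}$ for $yP_m$, and $-m$ and $(m+\gamma)h_m/h_{m-1}$ for $\sigma P'_m$. For the latter use $\int\sigma P_m'fw_{a,b}=-\int P_m(\sigma f'+\tau f)w_{a,b}$. It follows that, with some constants $c_m$,
\[
HP_m=(N-m)(s+m+\eps)P_{m+1}+c_mP_m+(N-m+\eps)(s+m)\frac{h_m}{h_{m-1}}P_{m-1},
\]
where the last term is absent for $m=0$. The coefficient of $P_{m+1}\otimes P_m$ in Lemma \ref{symmetry} for $H$ now gives
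\[
(N-m)(s+m+\eps)\,g_mh_m=(N-m-1+\eps)(s+m+1)\,g_{m+1}h_{m+1},
\]
and the formula follows by descending induction.
\end{proof}

The coefficient of $y_2^N$ in Proposition \ref{diagonal} is (\ref{aomoto}). The fact that Heun operators like $H$ act tridiagonally on Jacobi polynomials is well known; see \cite{GVZ}.

\section{Starting points for all temperatures}

We begin with the limit $\kappa\to0$, in which all particles sit in $0$ or $1$.

\begin{lemma}\label{vertices}
For $N\ge0$,
\[
\sum_{m=0}^NG_m\,P_m\otimes P_m=\sum_{i+k=N}\binom Ni\frac{(a+i)_k(b+k)_i}{(s)_N}\,B_{ik}\otimes B_{ik}.
\]
\end{lemma}

\begin{proof}
The case $N=0$ is trivial. For $N\ge1$ and $\eps\to\infty$ we have $\varphi_m(\eps)\to1$, so $K_\kappa$ tends to the left side $K_0$. Moreover $H/\eps$ tends to $H_0:=\sigma\partial+Ny$, whence $(H_0\otimes1)K_0=(1\otimes H_0)K_0$. As $H_0B_{ik}=iB_{ik}$ for $i+k=N$, we obtain $K_0=\sum\pi_{ik}B_{ik}\otimes B_{ik}$ for some numbers $\pi_{ik}$. The coefficient of $y_2^N$ gives $P_N=\sum\pi_{ik}B_{ik}$. Leibniz's rule in (\ref{rodrigues}) then identifies the $\pi_{ik}$.
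\end{proof}

For $i+j+k=N$ let $z_{ijk}\in A_N$ be the vector of ordered zeros of $Q_{ijk}$. It has $i$ coordinates $0$, then $j$ coordinates in $]0,1[$, and $k$ coordinates $1$.

\begin{theorem}\label{formula}
For all $\kappa>0$, formula (\ref{two-factor}) holds with the positive weights
\begin{equation}\label{weights}
\omega_{ijk}(\kappa)=\frac{N!}{i!\,j!\,k!}\cdot\frac{(s)_j\,(\eps)_{i+k}}{(s+\eps)_N}\cdot\frac{(a+i+j)_k\,(b+j+k)_i}{(s+j)_{i+k}}.
\end{equation}
Thus $\nu_\kappa:=\sum_{i+j+k=N}\omega_{ijk}(\kappa)\,\delta_{z_{ijk}}$ is a probability measure which is $2$-exact at $\kappa$.
\end{theorem}

\begin{proof}
Fix $j\in\{0,\ldots,N\}$ and apply Lemma \ref{vertices} with $(N-j,a+j,b+j)$ in place of $(N,a,b)$. Then $s$ becomes $s+j$, and the coefficients on the right side become
\[
\pi^{(j)}_{ik}:=\binom{N-j}{i}\frac{(a+i+j)_k(b+j+k)_i}{(s+j)_{N-j}}.
\]
By (\ref{norms}), the coefficient of $P_{m-j}^{a+j,b+j}\otimes P_{m-j}^{a+j,b+j}$ on the left side is
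\[
\frac{h^{a+j,b+j}_{N-j}}{h^{a+j,b+j}_{m-j}}\cdot\frac{(s+m+1)_{N-m}}{(N-m)!}=\frac{\binom mj(s)_j}{\binom Nj(m+\gamma)_j}\,G_m\qquad(j\le m\le N).
\]
We apply $T_j\otimes T_j$ to both sides, divide by $(s)_j^2$, and use (\ref{raising}). This yields
\begin{equation}\label{layer}
\sum_{i+k=N-j}\pi_{ik}^{(j)}\,Q_{ijk}\otimes Q_{ijk}=\sum_{m=j}^N\frac{\binom mj(m+\gamma)_j}{\binom Nj(s)_j}\,G_m\,P_m\otimes P_m.
\end{equation}
Now multiply (\ref{layer}) by $\binom Nj(s)_j(\eps)_{N-j}/(s+\eps)_N$ and sum over $j$. On the left we obtain the right side of (\ref{two-factor}) with the weights (\ref{weights}). On the right, the factor in front of $G_mP_m\otimes P_m$ is
\begin{align*}
\sum_{j=0}^m\binom mj\frac{(m+\gamma)_j(\eps)_{N-j}}{(s+\eps)_N}
&=\frac{(\eps)_{N-m}}{(s+\eps)_N}\sum_{j=0}^m\binom mj(m+\gamma)_j(\eps+N-m)_{m-j}\\
&=\frac{(\eps)_{N-m}(s+\eps)_m}{(s+\eps)_N}=\varphi_m(\eps),
\end{align*}
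by the Chu--Vandermonde identity. Proposition \ref{diagonal} now gives (\ref{two-factor}). The coefficient of $y_1^Ny_2^N$ shows that the weights sum to $1$.
\end{proof}

The last step is a Newton expansion of $\varphi_m$ with respect to the eigenvalues $m(m+\gamma)$. Such expansions were used to produce nonnegative matrices in \cite{MW}. Lemma \ref{dynamic} turns the theorem into a second order version of \cite[Theorem 4.5]{V}:

\begin{corollary}
If $X_0$ has the law $\nu_\kappa$, then $\mathbb E\bigl(\chi_{X_t}(y_1)\chi_{X_t}(y_2)\bigr)$ equals the right side of (\ref{two-factor}) for all $t\ge0$.
\end{corollary}

\begin{example}
Let $N=2$ and $a=b=1$. The six points, and their weights multiplied by $(3+\eps)(4+\eps)$, are
\[
\begin{array}{c|c|c|c}
\bigl(\frac12-\frac1{2\sqrt3},\frac12+\frac1{2\sqrt3}\bigr)&(0,\frac23),\ (\frac13,1)&(0,0),\ (1,1)&(0,1)\\[3pt]\hline
\rule{0pt}{11pt}12&3\eps\text{ each}&\eps(\eps+1)/6\text{ each}&2\eps(\eps+1)/3
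\end{array}
\]
For $\kappa=1$ this gives $\int(x_1+x_2)^2d\mu_1=16/15$, in agreement with direct integration.
\end{example}

We next show that no point can be saved. For $i+k\le N$ let $F_{ik}$ be the set of $x\in A_N$ with exactly $i$ coordinates $0$ and exactly $k$ coordinates $1$. These $\binom{N+2}{2}$ sets form a partition of $A_N$.

\begin{theorem}\label{lower}
Let $S\subset A_N$ be finite. Assume that $S$ carries a $2$-exact probability measure at each $\kappa$ from some sequence tending to $0$. Then $S$ meets every $F_{ik}$. In particular, $M_2=\binom{N+2}{2}$.
\end{theorem}

\begin{proof}
Define $E_0,\ldots,E_N\in\Pi_1$ by $\prod_{l=1}^N(1-x_l+ux_l)=\sum_rE_r(x)u^r$. These functions are nonnegative on $A_N$. For $x\in F_{i'k'}$ we have $E_r(x)>0$ if and only if $k'\le r\le N-i'$. For $i+k\le N$ put $f_{ik}:=E_kE_{N-i}\in\Pi_2$. Then, for $x\in F_{i'k'}$,
\begin{equation}\label{support}
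f_{ik}(x)>0\quad\Longleftrightarrow\quad i'\le i\ \text{ and }\ k'\le k.
\end{equation}
By (\ref{weights}), $\kappa^{-j}\omega_{ijk}(\kappa)$ has a finite positive limit for $\kappa\to0$. Theorem \ref{formula} and (\ref{support}) therefore show that
\begin{equation}\label{order}
\lim_{\kappa\to0}\kappa^{-(N-i-k)}\int f_{ik}\,d\mu_\kappa\ \in\ ]0,\infty[.
\end{equation}

Let $\eta_\kappa$ be the $2$-exact measures on $S$. For $x\in S\cap F_{i'k'}$ we have
\[
\eta_\kappa(\{x\})f_{i'k'}(x)\le\int f_{i'k'}\,d\mu_\kappa,
\]
and hence $\eta_\kappa(\{x\})=O(\kappa^{N-i'-k'})$. Suppose that $S$ misses $F_{ik}$. By (\ref{support}), every $x\in S$ with $f_{ik}(x)>0$ then lies in some $F_{i'k'}$ with $i'+k'<i+k$. As $S$ is finite, we get $\int f_{ik}\,d\eta_\kappa=O(\kappa^{N-i-k+1})$. This contradicts (\ref{order}).
\end{proof}

Both positivity and small values of $\kappa$ are needed for this quadratic bound:

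\begin{proposition}
If a finite set carries, for every $\kappa$ in some open interval, a signed measure which agrees with $\mu_\kappa$ on $\Pi_2$, then it has at least $2N+1$ points. Conversely, there is a set of $2N+1$ points which carries such measures for all $\kappa>0$, and these are probability measures for large $\kappa$.
\end{proposition}

\begin{proof}
Write $\chi_x=\sum_mq_m(x)P_m$, so that $q_N=1$ and $\int q_lq_m\,d\mu_\kappa=\delta_{lm}\varphi_m(\eps)G_m$. For $m<N$, the function $\varphi_m$ has a pole in $-s-m$, and $\varphi_{m+1},\ldots,\varphi_N$ do not. Hence the $\varphi_m$ are linearly independent on every interval. Taking linear combinations of the given measures, we find signed measures $\eta_0,\ldots,\eta_N$ on the given set $S$ with $\int q_lq_{l'}\,d\eta_m=\delta_{lm}\delta_{l'm}$. This shows that $q_0,\ldots,q_N$ are linearly independent on $S$. It also shows, with $l'=N$, that they are annihilated by the linearly independent measures $\eta_0,\ldots,\eta_{N-1}$. Thus $|S|\ge2N+1$.

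For the converse, choose $\delta>0$ so small that all $P_N\pm\delta P_m$ with $m<N$ have $N$ zeros in $]0,1[$. Give each of these vectors of zeros the weight $\varphi_m(\eps)G_m/(2\delta^2)$, and give the remaining mass to the zeros of $P_N$. This measure reproduces $K_\kappa$. It is positive for large $\kappa$, since $\varphi_m(0)=0$ for $m<N$.
\end{proof}

\section{Products of three or more characteristic polynomials}

We first consider a single particle.

\begin{lemma}\label{beta}
Let $a,b>0$. There is a finite set in $[0,1]$ which carries, for every $\kappa>0$, a probability measure with the same first three moments as $U\sim\mathrm{Beta}(\kappa a,\kappa b)$.
\end{lemma}

\begin{proof}
Put $z:=a/(a+b)$, $\theta:=1/(\kappa(a+b)+1)$ and $\theta':=2\theta^2/(1+\theta)\le\theta$. Then $U$ has mean $z$, variance $z(1-z)\theta$, and third central moment $z(1-z)(1-2z)\theta'$.

For large $\kappa$, fix $0<\delta<\min(z,1-z)$. Mix the Bernoulli law of mean $z$ with weight $\theta'$, the uniform law on $\{z-\delta,z+\delta\}$ with weight $z(1-z)(\theta-\theta')/\delta^2$, and the point mass in $z$ with the remaining weight. The moments agree, and the remaining weight tends to $1$.

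For small $\kappa$, observe that
\[
\frac{\mathbb E(U^2(1-U))}{\mathbb E(U(1-U))}=\frac{\kappa a+1}{\kappa(a+b)+2}
\]
is a convex combination of $z$ and $1/2$. So there are nonnegative masses in $z$ and $1/2$ which reproduce the expectations of $U(1-U)$ and $U^2(1-U)$, and these masses are $O(\kappa)$. Choose masses in $0$ and $1$ such that the total mass and the mean are correct. They tend to $1-z$ and $z$, and so they are positive for small $\kappa$.

There remains a compact interval of values $\kappa$. For each of them the moment vector lies in the interior of the convex hull of $\{(u,u^2,u^3):0\le u\le1\}$, since no nonzero polynomial which is nonnegative on $[0,1]$ has expectation $0$. It therefore lies in the interior of the convex hull of finitely many of these points, which then also serve for all nearby $\kappa$. Compactness finishes the proof.
\end{proof}

The lower bounds use the moments of $e_N(x)=x_1\cdots x_N$. Put
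\[
t(u):=\frac{(a+u)_N}{(s+u)_N}\qquad(u\ge0).
\]
Since $s>a$, this function increases continuously from $t(0)$ to $1$. By (\ref{aomoto}) at $y=0$ we have $\int e_N\,d\mu_\kappa=t(0)$. Multiplying $\rho$ by $e_N$ replaces $a$ by $a+\eps$, so
\begin{equation}\label{det-moments}
\int e_N^r\,d\mu_\kappa=t(0)\,t(\eps)\cdots t((r-1)\eps)\qquad(r\ge1).
\end{equation}

\begin{theorem}\label{three}
For all $N,a,b$,
\[
\frac1{N+2}\log_2\frac{(s)_N}{(a)_N}\le M_3<\infty.
\]
In particular, $M_3\to\infty$ for $b\to\infty$ when $N$ and $a$ are fixed.
\end{theorem}

\begin{proof}
For the upper bound we use the model of Killip and Nenciu \cite[Theorem 2]{KN} in the bidiagonal form recalled in \cite{NTT}. Let $U_0:=0$, and let $U_1,\ldots,U_{2N-1}$ be independent with
\begin{align*}
U_{2n-1}&\sim\mathrm{Beta}\bigl(\kappa(N-n+a),\kappa(N-n+b)\bigr),\\
U_{2n}&\sim\mathrm{Beta}\bigl(\kappa(N-n),\kappa(N-n-1+a+b)\bigr).
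\end{align*}
Put $\zeta_l:=U_l(1-U_{l-1})$. Let $B$ be the lower bidiagonal $N\times N$ matrix with diagonal $\sqrt{\zeta_1},\sqrt{\zeta_3},\ldots$ and subdiagonal $\sqrt{\zeta_2},\sqrt{\zeta_4},\ldots$. Then the ordered spectrum $x(U)$ of $BB^T$ has the law $\mu_\kappa$. The map $x(\cdot)$ does not involve $\kappa$, and by continuity it sends all of $[0,1]^{2N-1}$ into $A_N$.

By the Cauchy--Binet formula, $e_n(x(U))$ is the sum of the products $\zeta_{l_1}\cdots\zeta_{l_n}$ over all sets of $n$ indices no two of which are consecutive. As $U_l$ occurs only in $\zeta_l$ and $\zeta_{l+1}$, this sum is affine in each $U_l$. So for $f\in\Pi_3$, the polynomial $f(x(U))$ has degree at most $3$ in each $U_l$. We apply Lemma \ref{beta} to each $U_l$. The image under $x(\cdot)$ of the product of the resulting sets carries a $3$-exact measure at every $\kappa$.

For the lower bound let $S$ be any finite set with this property. Fix $\kappa$ and put $t_r:=t(r\eps)$. By (\ref{det-moments}),
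\[
\int e_N\,(e_N-t_1/2)\,(2t_2-e_N)\,d\mu_\kappa=t_0t_1^2/2>0.
\]
Hence some $x\in S$ satisfies $t_1/2<e_N(x)<2t_2\le2^{N+1}t_1$. As $\kappa$ varies, $t_1$ runs through $]t_0,1[$. This interval is thus covered by the intervals $]2^{-N-1}e_N(x),2e_N(x)[$ with $x\in S$ and $e_N(x)>0$. Taking logarithms gives $(N+2)|S|\ge\log_2(1/t_0)$.
\end{proof}

\begin{theorem}\label{four}
For every finite set $S\subset A_N$ there is $\kappa_0$ such that $S$ carries no $4$-exact probability measure at any $\kappa\ge\kappa_0$. In particular, $M_d=\infty$ for $d\ge4$.
\end{theorem}

\begin{proof}
Put $f:=e_N/t(0)-1\in\Pi_1$ and $c:=t'(0)/t(0)>0$. For $\eps\to0$, (\ref{det-moments}) gives $\int(1+f)^rd\mu_\kappa=1+\binom r2c\,\eps+O(\eps^2)$. Taking second and fourth differences in $r$, we find
\[
\int f^2d\mu_\kappa=c\,\eps+O(\eps^2),\qquad\int f^4d\mu_\kappa=O(\eps^2).
\]
On the other hand, as $S$ is finite, there is $\delta>0$ with $f^4\ge\delta f^2$ on $S$. A $4$-exact probability measure on $S$ would force $\int f^4d\mu_\kappa\ge\delta\int f^2d\mu_\kappa$, which fails for small $\eps$.
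\end{proof}

\section{Results for a fixed temperature}

We now allow the points to depend on $\kappa$. If $\nu$ is $2m$-exact, then $\Pi_m\subset L^2(\mu_\kappa)$ embeds isometrically into $L^2(\nu)$. This gives the usual bound
\begin{equation}\label{trivial}
n_{2m+1}(\kappa)\ge n_{2m}(\kappa)\ge\binom{N+m}{m}.
\end{equation}
A formula of degree $2m+1$ with $\binom{N+m}{m}$ nodes is called Gaussian. For $\kappa=1$ such formulas exist for all $m$, the nodes being the $N$-element subsets of the zeros of $P_{N+m}$; see \cite{BSX}. We show that (\ref{trivial}) is attained in degree $2$ for all $\kappa$, but that it is not attained in any odd degree $\ge3$ when $\kappa\ne1$ and $N\ge2$.

Fix $c\in\,]0,1[$. By the theorem of Heine and Stieltjes \cite[Theorem 6.8]{S}, for each $r=0,\ldots,N$ there is a monic polynomial $S_r$ of degree $N$, with $r$ zeros in $]0,c[$ and $N-r$ zeros in $]c,1[$, such that
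\begin{equation}\label{heun-eq}
(y-c)\,\sigma(y)\Bigl(S_r''+\Bigl(\frac ay+\frac b{y-1}+\frac{\eps}{y-c}\Bigr)S_r'\Bigr)+V_r(y)S_r=0
\end{equation}
for some polynomial $V_r$ of degree at most $1$.

\begin{theorem}\label{heun}
For all $\kappa>0$ and $c\in\,]0,1[$, the vectors of zeros of $S_0,\ldots,S_N$ carry a $2$-exact probability measure. Hence $n_2(\kappa)=N+1$.
\end{theorem}

\begin{proof}
The top coefficient in (\ref{heun-eq}) shows that $V_r'=N(s+\eps)$. So the $S_r$ are eigenvectors of $H-cJ$. If two of them had the same eigenvalue, their Wronskian would be a nonzero multiple of $y^{-a}(1-y)^{-b}(c-y)^{-\eps}$ on $]0,c[$, which is not a polynomial. The eigenvalues are thus distinct, and Lemma \ref{symmetry} gives $K_\kappa=\sum_r\omega_rS_r\otimes S_r$. The tensor $K_\kappa$ is positive definite by Proposition \ref{diagonal}, and the $S_r$ form a basis, so all $\omega_r$ are positive. They sum to $1$ because the $S_r$ are monic. Minimality follows from (\ref{trivial}).
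\end{proof}

For odd degrees let $N\ge2$. Write $X(\mu,\lambda)$ and $Y(\mu,\lambda)$ for the coefficients of $R_\mu$ in $e_1R_\lambda$ and $e_2R_\lambda$, and let $\delta_1,\ldots,\delta_N$ be the unit vectors. We need van Diejen's Pieri formula \cite[Theorem 6.4]{vD}, as stated in \cite[Theorem 2]{DE1}. It shows that $e_lR_\lambda$ involves only those $R_\mu$ for which $\mu-\lambda$ has at most $l$ nonzero entries, all equal to $\pm1$. To state the coefficients, put
\[
\xi_i:=\lambda_i+\kappa(N-i)+\tfrac12(\kappa(a+b)-1),\qquad v(z):=1+\kappa/z.
\]
Let $\mu-\lambda=\sum_{i\in I}\epsilon_i\delta_i$ with $|I|=l$ and $\epsilon_i=\pm1$, and normalize the polynomials to have the value $1$ in $x=0$. Then, for generic parameters with $a>b>1/(2\kappa)$, the coefficient of $R_\mu$ in $(-4)^le_lR_\lambda$ is
\begin{equation}\label{pieri}
\prod_{i\in I}w(\epsilon_i\xi_i)\prod_{i\in I,\ k\notin I}v(\epsilon_i\xi_i+\xi_k)\,v(\epsilon_i\xi_i-\xi_k)\prod_{\substack{i,i'\in I\\ i<i'}}v(\epsilon_i\xi_i+\epsilon_{i'}\xi_{i'})\,v(\epsilon_i\xi_i+\epsilon_{i'}\xi_{i'}+1),
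\end{equation}
with a rational function $w$ whose form will not matter.

\begin{lemma}\label{commutator}
Let $\kappa\ne1$ and $j\ge2$, and let $\lambda$ and $\lambda+\delta_j$ be partitions. Then
\[
\Delta:=X(\lambda+\delta_j,\lambda+\delta_1+\delta_j)\,Y(\lambda+\delta_1+\delta_j,\lambda)-Y(\lambda+\delta_j,\lambda+\delta_1)\,X(\lambda+\delta_1,\lambda)\ne0.
\]
\end{lemma}

\begin{proof}
Put $\xi_\pm:=\xi_1\pm\xi_j$ and
\[
\Phi(z):=v(z)v(-z-1)=\frac{(z+\kappa)(z+1-\kappa)}{z(z+1)}=1+\frac{\kappa(1-\kappa)}{z(z+1)}.
\]
We claim that
\begin{equation}\label{key}
\Delta=\frac{\Phi(\xi_++1)-\Phi(\xi_-)}{\Phi(\xi_+)\Phi(\xi_-)}\;X(\lambda,\lambda+\delta_1)\,X(\lambda+\delta_1,\lambda)\,X(\lambda+\delta_j,\lambda).
\end{equation}
This identity is unaffected by a change of normalization of the $R_\lambda$, and by the replacement of $e_l$ with $(-4)^le_l$. As it is rational in $a,b,\kappa$, it suffices to check it with (\ref{pieri}). With $W(z):=w(z)\prod_{k\ne1,j}v(z+\xi_k)v(z-\xi_k)$, the six coefficients involved are
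\begin{align*}
X(\lambda+\delta_1,\lambda)&=W(\xi_1)\,v(\xi_+)v(\xi_-),\\
X(\lambda+\delta_j,\lambda)&=W(\xi_j)\,v(\xi_+)v(-\xi_-),\\
X(\lambda,\lambda+\delta_1)&=W(-\xi_1-1)\,v(-\xi_+-1)v(-\xi_--1),\\
X(\lambda+\delta_j,\lambda+\delta_1+\delta_j)&=W(-\xi_1-1)\,v(-\xi_+-2)v(-\xi_-),\\
Y(\lambda+\delta_1+\delta_j,\lambda)&=W(\xi_1)W(\xi_j)\,v(\xi_+)v(\xi_++1),\\
Y(\lambda+\delta_j,\lambda+\delta_1)&=W(-\xi_1-1)W(\xi_j)\,v(-\xi_--1)v(-\xi_-).
\end{align*}
Both sides of (\ref{key}) therefore equal
\[
W(\xi_1)W(\xi_j)W(-\xi_1-1)\,v(\xi_+)v(-\xi_-)\bigl(\Phi(\xi_++1)-\Phi(\xi_-)\bigr).
\]

We return to the monic normalization and arbitrary $a,b,\kappa>0$. Since $\lambda_1\ge1$, we have $\xi_\pm\ge\kappa$, and $\Phi$ is finite and positive on $[\kappa,\infty[$. Moreover $\xi_++1-\xi_-=2\xi_j+1>0$, and $\Phi$ is strictly monotone on $]0,\infty[$ for $\kappa\ne1$. So the fraction in (\ref{key}) is nonzero. The numbers $X(\lambda+\delta_1,\lambda)$ and $X(\lambda+\delta_j,\lambda)$ are Pieri coefficients of Jack polynomials, which are positive by \cite[VI.6 and VI.10]{Mac}. Finally $X(\lambda,\lambda+\delta_1)>0$, because multiplication by $e_1$ is self-adjoint.
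\end{proof}

We combine this lemma with the commutator form of M\"oller's argument; see \cite{Mo, DST}.

\begin{theorem}\label{gauss}
For $N\ge2$, $m\ge1$ and $\kappa\ne1$,
\[
n_{2m+1}(\kappa)\ge\binom{N+m}{m}+\frac12\max\Bigl\{\binom{N+m-2}{m-1},\binom{N+m-2}{m}\Bigr\}.
\]
In particular, for $N\ge2$, a Gaussian formula of degree $2m+1\ge3$ exists if and only if $\kappa=1$.
\end{theorem}

\begin{proof}
Let $P$ be the orthogonal projection of $L^2(\mu_\kappa)$ onto $\Pi_m$. Let $X,Y$ denote multiplication by $e_1,e_2$. As they commute,
\begin{equation}\label{C}
C:=[PYP,PXP]=PX(1-P)YP-PY(1-P)XP.
\end{equation}
Let $\nu$ be $(2m+1)$-exact with $n$ atoms. Then $\Pi_m$ embeds isometrically into the $n$-dimensional space $L^2(\nu)$, and the compressions of $X$ and $Y$ to $\Pi_m$ are the same in both spaces. If we read (\ref{C}) in $L^2(\nu)$, we get
\[
\operatorname{rank}C\le2(n-\dim\Pi_m).
\]

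Now read (\ref{C}) in $L^2(\mu_\kappa)$. For $\lambda_1=\mu_1=m$, the matrix entries of $C$ are
\[
C(\mu,\lambda)=X(\mu,\mu+\delta_1)Y(\mu+\delta_1,\lambda)-Y(\mu,\lambda+\delta_1)X(\lambda+\delta_1,\lambda).
\]
They vanish unless $\mu-\lambda$ is $0$ or $\pm\delta_j$ with $j\ge2$. They are nonzero for $\mu=\lambda+\delta_j$ by Lemma \ref{commutator}. We exhibit two triangular submatrices with nonzero diagonal.

First take the $\binom{N+m-2}{m-1}$ columns $\lambda$ with $\lambda_1=m>\lambda_2$, and the rows $\lambda+\delta_2$. If $C(\tilde\lambda+\delta_2,\lambda)\ne0$, then $\tilde\lambda=\lambda$ or $\tilde\lambda_2<\lambda_2$. So this submatrix is triangular when ordered by $\lambda_2$.

Next take the $\binom{N+m-2}{m}$ columns $\lambda$ with $\lambda_1=m$ and $\lambda_N=0$, and the rows $\lambda+\delta_{\ell(\lambda)+1}$, where $\ell(\lambda)$ is the number of nonzero parts. If $C(\tilde\lambda+\delta_{\ell(\tilde\lambda)+1},\lambda)\ne0$, then $\tilde\lambda=\lambda$ or $\ell(\tilde\lambda)<\ell(\lambda)$. So this submatrix is triangular when ordered by $\ell(\lambda)$.

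The rank of $C$ is thus at least the maximum in the theorem, which proves the bound.
\end{proof}

\begin{remark}
For fixed $m\ge1$ and $N\to\infty$, Theorem \ref{gauss} shows that every $\beta\ne2$ requires at least $3/2-o(1)$ times as many starting points in degree $2m+1$ as $\beta=2$. We do not know whether the factor $3/2$ is optimal.
\end{remark}

\end{document}
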